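# LEARNING FROM NOISY SUMS: OPTIMAL RATES FOR PRIVATE SVM PREDICTION WITHOUT A TRUSTED CURATOR

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Many private learning algorithms see their data only through noisy sums. We determine how closely such algorithms can reproduce the predictions of a Support Vector Machine (SVM), and answer the same question for arbitrary private protocols among several data holders. A curator who solves the SVM exactly can release a prediction with error $O(1/n)$. For the hinge loss we show that the optimal error is $\tilde\Theta(n^{-1/2})$ for noisy sums and for two parties, and $\tilde\Theta(n^{-1/4})$ in the local model. The exponent is set by the loss: a derivative that is Hölder of order $p-1$ gives $n^{-p/2}$ and $n^{-p/4}$. Up to logarithms, the bounds match in the database size, privacy level, number of parties, regularization parameter and feature dimension. The upper bound is attained uniformly over test points by an efficient mechanism with pure differential privacy. The lower bound holds at one test point known in advance, under approximate privacy and with unlimited interaction. Its proof makes the SVM evaluate many small threshold networks whose average output the parties cannot learn.

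## 1. INTRODUCTION

Rubinstein, Bartlett, Huang and Taft (2009) call a private mechanism useful if it returns a function pointwise close to the non-private SVM. Their mechanisms solve a regularized risk minimization problem exactly and perturb the solution. In setting their work apart from earlier private learners, they remark without proof that the SVM cannot be broken into subset-sums (their Section 1.1.2).

At first sight later work removed this distinction. A subgradient of the SVM objective is a sum over examples, and noisy gradient descent attains optimal excess risk for convex losses (Bassily et al., 2014). But pointwise closeness demands more than closeness of risk. We therefore ask: *how well can the SVM's predictions be recovered from noisy sums?*

We answer this in a wider model, in which $n$ examples are divided among $P$ parties who may hold any $\beta$-differentially private conversation. By each publishing a noisy sum, they can estimate one bounded average with error of order

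$$\tau=\frac{\sqrt P}{\beta n}.$$

Let $C$ be the regularization parameter and $F$ the feature dimension. Let $p\in[1,2]$ measure the smoothness of the loss, with $p=1$ for the hinge and $p=2$ for the logistic loss. For $P\ge2$, in the parameter range of Theorem 19, the optimal worst-case prediction error is, up to logarithmic factors,

$$\mathcal R=\min\left\{\sqrt F\,C\tau,\ \ \sqrt C\,(C\tau)^{p/2}\right\}.\tag{1.1}$$

Table 1 lists special cases. The remark of Rubinstein et al. is thus correct in a strong quantitative sense, and the obstruction is the kink of the hinge.

| *Loss* | *Trusted curator* | *Subset-sums, or two parties* | *Local model* ($P=n$) |
|---|---|---|---|
| Hinge | $n^{-1}$ | $n^{-1/2}$ | $n^{-1/4}$ |
| Order $1<p<2$ | $n^{-1}$ | $n^{-p/2}$ | $n^{-p/4}$ |
| Smooth | $n^{-1}$ | $n^{-1}$ | $n^{-1/2}$ |

TABLE 1. Error of one prediction, up to logarithms, for fixed $C\ge128$, fixed $\beta\le 1$ and unrestricted dimension. The curator's rate was known. The last row equals the cost of a single average.

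The reason for (1.1) is that an example on the margin acts as a rectifier. It converts an uncertainty of size $C\tau$ into a bias of the same size. A test point can have correlation of order $m^{-1/2}$ with each of $m$ rectifiers, and so collect a total bias of $\sqrt m\,C\tau$. A smoother loss needs more examples per rectifier, and the database has room for about $C(C\tau)^{p-2}$ of them.

Section 2 defines the models. Sections 3 and 4 give the mechanism, first for finite feature maps and then for translation-invariant kernels. Section 5 builds the rectifiers, and Section 6 proves that no protocol can remove their bias. Section 7 lists open problems.

1.1. **Related Work.** We group earlier results by the part of the paper they bear on.

1.1.1. *Releasing Kernel Machines.* For translation-invariant kernels, Rubinstein et al. (2009) obtain uniform error $\tilde O((\beta n)^{-1/3})$ using the random features of Rahimi and Recht (2008). Hall et al. (2013) add a Gaussian process of magnitude about $1/n$ under approximate privacy. Aldà and Rubinstein (2017) and Lin and Reimherr (2024) give purely private mechanisms that exploit smoothness. All of these let a curator compute an exact minimizer on the pooled data.

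1.1.2. *Learning from Noisy Sums.* The subset-sum framework is due to Blum et al. (2005). Jain and Thakurta (2014) observed that Gaussian noise affects a linear model only through its predictions, which gives dimension-free risk bounds. Our utility proof applies this observation to the iterates of gradient descent. To obtain pure privacy we use the input smoothing of Zou (2026). Lowy and Razaviyayn (2023) study optimal excess risk without a trusted server. For excess risk under approximate privacy, two parties do as well as one curator, up to constants.

1.1.3. *Limits of Distributed Privacy.* McGregor et al. (2010) proved that two parties must err by $\tilde\Omega(\sqrt n)$ on Hamming distance, and constructed a function of sensitivity one that forces linear error under pure privacy. Haitner et al. (2022) treat the computational version. We use the link that McGregor et al. found between private transcripts and inner-product extractors. An embedding of Hamming distance would not suffice here, since its $\sqrt m$ error is cancelled by the test point's weights $m^{-1/2}$.

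1.1.4. *Non-Smooth Functionals.* Lower bounds from priors with matching moments go back to Lepski et al. (1999) and Cai and Low (2011). Issartel (2026) gives lower bounds for functionals such as entropy under local privacy. Our many-party argument belongs to this tradition. Backurs et al. (2017) encode hard problems in Gaussian-kernel SVMs to prove running-time lower bounds at very high accuracy. Our encoding must survive errors of order $n^{-1/2}$.

## 2. BACKGROUND & DEFINITIONS

A *database* $D$ consists of $n>1$ entries $(\mathbf x_i,y_i)\in\mathcal M\times\{-1,1\}$. Two databases are *neighbors* if they differ in one entry. Every kernel satisfies $k(\mathbf x,\mathbf x)\le1$ on the domain $\mathcal M$, and $\mathcal H$ denotes its reproducing kernel Hilbert space. The SVM is

$$f^\star=\arg\min_{f\in\mathcal H}\ \frac12\|f\|_{\mathcal H}^2+\frac Cn\sum_{i=1}^n\ell(y_i,f(\mathbf x_i)).\tag{2.1}$$

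**Definition 1.** A mechanism $M$ is *$(\beta,\gamma)$-private* if $\Pr(M(D)\in E)\le e^\beta\Pr(M(D')\in E)+\gamma$ for all neighbors $D,D'$ and events $E$. It is *$\beta$-private* if $\gamma=0$. It is *$(\epsilon,\delta)$-useful* if, on every database, its response $\hat f$ satisfies $\sup_{\mathcal M}|\hat f-f^\star|\le\epsilon$ with probability at least $1-\delta$. Usefulness *at $\mathbf x_0$* requires this only at the point $\mathbf x_0$.

We assume $0<\beta\le1$ throughout.

**Definition 2.** For $p\in[1,2]$, a loss has *order $p$* if it is convex and 1-Lipschitz in its second argument, and all its subgradients satisfy $|\ell'(y,a)-\ell'(y,b)|\le2|a-b|^{p-1}$, where $0^0=1$.

Every convex 1-Lipschitz loss has order 1, and the logistic loss has order 2. Our lower bounds use the order-$p$ loss $\ell_p(y,\hat y)=\psi_p(y\hat y)$, where

$$\psi_p(t)=\int_{\min\{t,1\}}^1\min\{1,2(1-u)\}^{p-1}\,du .$$

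Thus $\ell_1$ is the hinge loss and $\ell_2$ is a Huberized hinge.

*Remark* 3. Replacing an entry moves $f^\star$ by at most $4C/n$ in $\mathcal H$ (Rubinstein et al., 2009, proof of Lemma 21). A curator can therefore release $f^\star(\mathbf x_0)$ with Laplace noise of scale $4C/(\beta n)$, whatever the kernel and the order of the loss.

2.1. **Parties and Subset-Sums.** We use the standard blackboard model.

**Definition 4.** In a *$P$-party mechanism* the database is cut into shares $D_1,\dots,D_P$ of $n/P$ entries each. For a finite number of rounds, a party determined by the board writes a message on it. The distribution of the message depends only on the board and that party's share. Privacy is required of the whole transcript, and the response is a function of the transcript.

On a finite domain, collecting the factors contributed by each speaker shows that the transcript $\mathbf t$ has a density of the form

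$$q_1(D_1,\mathbf t)\cdots q_P(D_P,\mathbf t)\tag{2.2}$$

with respect to a measure that does not depend on $D$. Our lower bounds use only (2.2), which also holds when parties keep private random state.

**Definition 5.** A *subset-sum mechanism with budget $\mu$* adaptively chooses finitely many maps $\mathbf a_t$ from examples to a Euclidean unit ball, and noise levels $\sigma_t$ with $\sum_t\sigma_t^{-2}\le\mu^2$. It sees the database only through the vectors $\sum_i\mathbf a_t(\mathbf x_i,y_i)+N(\mathbf 0,\sigma_t^2I)$.

This covers the scalar queries of Blum et al. (2005) and noisy gradient descent with any step sizes, momentum or clipping. The maps need not be gradients.

**Lemma 6.** *Let $n$ be even and $\beta=41\mu\sqrt{\ln n}\le1$. Every subset-sum mechanism with budget $\mu$ can be simulated by a $(\beta,n^{-100})$-private two-party mechanism.*

*Proof.* Each party posts its own sum with noise of variance $\sigma_t^2/2$, and the two messages are added. For neighboring databases, the log-likelihood ratio of the transcript is at most $4\mu^2$ plus a martingale with conditionally Gaussian increments of total variance at most $8\mu^2$. The martingale exceeds $40\mu\sqrt{\ln n}$ with probability at most $n^{-100}$. □

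## 3. SUM-BASED MECHANISM FOR FINITE FEATURE MAPS

Suppose that $\mathcal M$ is finite and that $k$ has a feature map $\phi:\mathcal M\to\mathbb R^F$. Algorithm 1 is noisy subgradient descent, preceded by a perturbation that usually does nothing. Fix a selection $\ell'$ of subgradients and set

$$\eta=n^{-2},\qquad T=\lceil2n^2\ln n\rceil,\qquad\rho=\frac1{40P|\mathcal M|},\qquad\mu=\frac{\beta}{2+2\sqrt{2\ln(4/\rho)}}.$$

**Algorithm 1** SumSVM

**Inputs:** shares $D_1,\dots,D_P$; feature map $\phi$; loss $\ell$; parameters $C,\beta$.

1. Party $j$ forms the histogram $\mathbf h_j$ of its share over $\mathcal M\times\{-1,1\}$. To each cell independently, with probability $\rho$, it adds Laplace noise of scale $1/\mu$.
2. Set $\mathbf w_0=\mathbf 0$. For $t=0,\dots,T-1$, party $j$ posts
$$\mathbf v_{j,t}=\sum_{(\mathbf x,y)}\mathbf h_j(\mathbf x,y)\,\ell'(y,\langle\mathbf w_t,\phi(\mathbf x)\rangle)\,\phi(\mathbf x)+N(\mathbf 0,T\mu^{-2}I),$$
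and all parties set $\mathbf w_{t+1}=(1-\eta)\mathbf w_t-\eta\frac Cn\sum_j\mathbf v_{j,t}$.
3. Return $\hat f=\langle\mathbf w_T,\phi(\cdot)\rangle$.

Step 1 and the lemma behind it are Zou's.

**Lemma 7** (Zou, 2026, Section 2.4). *Let $g:\mathbb R\to(0,1]$ be twice differentiable with $(\ln g)''\ge-\mu^2$. Let $X$ be Laplace with scale $1/\mu$, and let $0<\rho<1$. Then $x\mapsto\ln[(1-\rho)g(x)+\rho\,\mathbb Eg(x+X)]$ is Lipschitz with constant $\mu(1+\sqrt{2\ln(4/\rho)})$.*

**Theorem 8** (Privacy of SumSVM). *SumSVM is a $\beta$-private $P$-party mechanism.*

*Proof.* Fix a transcript, which fixes every $\mathbf w_t$. Given party $j$'s perturbed histogram, its factor in (2.2) is a product of $T$ Gaussian densities with means linear in the histogram. As a function of one cell, this product is positive and bounded, and its logarithm has second derivative at least $-\mu^2$. Rescale it, apply Lemma 7, and average over the perturbations of the other cells. It follows that a unit change in one cell of the true histogram changes $q_j$ by a factor of at most $e^{\beta/2}$. Replacing an entry makes two such changes. □

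For utility, define

$$\varsigma=\frac{C\sqrt{P\eta T}}{\mu n}=O\left(C\tau\sqrt{\ln n\,\ln(n|\mathcal M|)}\right).$$

**Theorem 9** (Utility of SumSVM). *For every loss of order $p$, SumSVM is $(\epsilon,1/10)$-useful with*

$$\epsilon=O\left(\min\left\{\varsigma\sqrt F,\ \ \sqrt C\,\varsigma^{p/2}+\varsigma\sqrt{\ln(2|\mathcal M|)}\right\}\right).$$

*Proof.* With probability at least $19/20$, Step 1 changes no cell. Condition on this event. Then $\mathbf w_{t+1}=(1-\eta)\mathbf w_t-\eta(\mathbf g_t+\mathbf n_t)$. Here $\mathbf g_t$ is a subgradient of the loss term of (2.1) at $\mathbf w_t$, and the $\mathbf n_t$ are independent $N(\mathbf 0,\varsigma^2\eta^{-1}I)$.

The optimum satisfies $\mathbf w^\star=-\mathbf g^\star$ for some subgradient $\mathbf g^\star$ at $\mathbf w^\star$. Put $\mathbf d_t=\mathbf g_t-\mathbf g^\star$. Then $\|\mathbf w^\star\|\le C$, $\|\mathbf d_t\|\le2C$ and $\langle\mathbf w_t-\mathbf w^\star,\mathbf d_t\rangle\ge0$. Hence

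$$\mathbb E\|\mathbf w_{t+1}-\mathbf w^\star\|^2\le(1-\eta)\,\mathbb E\|\mathbf w_t-\mathbf w^\star\|^2+4\eta^2C^2+\eta F\varsigma^2 .$$

Since $(1-\eta)^T\le n^{-2}$ and $\varsigma\ge C/n$, we obtain $\mathbb E\|\mathbf w_T-\mathbf w^\star\|^2\le(F+5)\varsigma^2$.

For the second bound we remove the accumulated noise before measuring distance. Let $\mathbf z_0=\mathbf 0$ and $\mathbf z_{t+1}=(1-\eta)\mathbf z_t-\eta\mathbf n_t$. Each $\mathbf z_t$ is centered Gaussian with covariance at most $\varsigma^2I$. The remainder $\mathbf e_t=\mathbf w_t-\mathbf z_t-\mathbf w^\star$ satisfies $\mathbf e_{t+1}=(1-\eta)\mathbf e_t-\eta\mathbf d_t$.

Write $u_i=\langle\mathbf w_t-\mathbf w^\star,\phi(\mathbf x_i)\rangle$ and $z_i=\langle\mathbf z_t,\phi(\mathbf x_i)\rangle$. Let $\Delta_i$ be the difference of the two loss subgradients at example $i$, so that $\Delta_iu_i\ge0$ and $|\Delta_i|\le2|u_i|^{p-1}$. Then

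$$-\langle\mathbf e_t,\mathbf d_t\rangle=\frac Cn\sum_i\Delta_i(z_i-u_i)\le\frac{2C}n\sum_i|z_i|^p .$$

Indeed, a term with $|u_i|>|z_i|$ is nonpositive, and every other term is at most $|\Delta_i||z_i|\le2|z_i|^p$. As $\mathbb E|z_i|^p\le\varsigma^p$,

$$\mathbb E\|\mathbf e_{t+1}\|^2\le(1-\eta)\,\mathbb E\|\mathbf e_t\|^2+4\eta C\varsigma^p+4\eta^2C^2,$$

and so $\mathbb E\|\mathbf e_T\|^2\le4C\varsigma^p+5\varsigma^2$. Finally, $\mathbb E\max_{\mathcal M}|\langle\mathbf z_T,\phi(\mathbf x)\rangle|\le\varsigma\sqrt{2\ln(2|\mathcal M|)}$. Both claimed bounds therefore hold for the expected uniform error, and Markov's inequality finishes the proof. □

When $C\ge1$, $C\tau\le1$ and $|\mathcal M|$ is polynomial in $n$, this error is $\tilde O(\mathcal R)$.

## 4. EXTENSION TO TRANSLATION-INVARIANT KERNELS

The second bound of Theorem 9 does not involve $F$. We can therefore use enough random features to make the error of kernel approximation negligible.

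**Corollary 10.** *Let $k(\mathbf x,\mathbf x')=\mathbb E\cos\langle\boldsymbol\omega,\mathbf x-\mathbf x'\rangle$ with $\mathbb E\|\boldsymbol\omega\|\le\varrho$, and let $\mathcal M\subset\mathbb R^d$ lie in a cube of side $\Delta$. For every loss of order $p$ there is a $\beta$-private $P$-party mechanism that is $(\epsilon,1/5)$-useful with*

$$\epsilon=\tilde O\left(\sqrt C\,(C\tau\sqrt d)^{p/2}+Cd\tau\right),$$

*where $\tilde O$ hides logarithms of $n$, $d$ and $2+\varrho\Delta$. Given samples of $\boldsymbol\omega$, it uses an expected number of arithmetic and sampling operations polynomial in $n$, $d$ and $\ln(2+\varrho\Delta)$.*

*Proof.* Round each point $\mathbf x$ to a grid point $\bar{\mathbf x}$ within distance $1/(\varrho n^2)$. A grid of size $N\le(2+\varrho\Delta\sqrt d\,n^2)^d$ suffices. Post $\lceil2n^4\ln(20N^2)\rceil$ independent frequencies, and let $\hat\phi$ be the resulting unit-norm sine and cosine feature map. Put $\hat k(\mathbf x,\mathbf x')=\langle\hat\phi(\bar{\mathbf x}),\hat\phi(\bar{\mathbf x}')\rangle$. Since $k$ is $\varrho$-Lipschitz in each argument, Hoeffding's inequality gives $\sup|k-\hat k|\le3/n^2$ with probability at least $9/10$.

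On this event the SVMs for $k$ and $\hat k$ are close, as in Lemma 12 of Rubinstein et al. (2009). To verify this, write them as $\sum_ia_ik(\mathbf x_i,\cdot)$ and $\sum_i\hat a_i\hat k(\mathbf x_i,\cdot)$, where each coefficient is $-C/n$ times a subgradient of the loss. Let $K$ and $\hat K$ be the Gram matrices. Monotonicity of subgradients gives $(\hat{\mathbf a}-\mathbf a)^\top(\hat K\hat{\mathbf a}-K\mathbf a)\le0$. Hence

$$(\hat{\mathbf a}-\mathbf a)^\top\hat K(\hat{\mathbf a}-\mathbf a)\le(\hat{\mathbf a}-\mathbf a)^\top(K-\hat K)\mathbf a\le6C^2/n^2 .$$

The two functions therefore differ by at most $\sqrt6\,C/n+3C/n^2$ everywhere on $\mathcal M$.

Now run SumSVM on the grid and apply Theorems 8 and 9 with $\ln N=\tilde O(d)$. The histograms are stored sparsely. Step 1 is carried out by drawing the number of perturbed cells, whose mean is below one, and then their locations. □

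For the hinge loss this improves the $(\beta n)^{-1/3}$ rate of Rubinstein et al. to $(\beta n)^{-1/2}$, for the same kernels and with no curator. The rest of the paper shows that this exponent is the best possible without one.

## 5. SIMULATING THRESHOLD NETWORKS WITH THE SVM

We locate the SVM solution by exhibiting a function that nearly satisfies its optimality conditions.

**Lemma 11.** *Consider the loss $\ell_p$ and let $0<\kappa\le1$. Let $\tilde f=\sum_i\alpha_iy_ik(\mathbf x_i,\cdot)$, with margins $t_i=y_i\tilde f(\mathbf x_i)$. Suppose each example satisfies either*

*(i) $\alpha_i=C/n$ and $t_i\le1/2$, or*

*(ii) $0\le\alpha_i\le\kappa^{p-1}C/n$ and $t_i\ge1$.*

*Then $\|f^\star-\tilde f\|_{\mathcal H}^2\le2\Gamma$, where $\Gamma$ is the sum of $\alpha_i(t_i-1+\kappa)$ over examples of type (ii).*

*Proof.* In case (i), $\psi_p'(t_i)=-1$, so $\frac Cn\psi_p(t)\ge\frac Cn\psi_p(t_i)-\alpha_i(t-t_i)$ for all $t$. In case (ii), $\psi_p(t_i)=0$ and $\psi_p(t)\ge\kappa^{p-1}(1-\kappa-t)_+$. The same inequality then holds after subtracting $\alpha_i(t_i-1+\kappa)$ from its right side. Summing, the objective $J$ of (2.1) satisfies $J(f)\ge J(\tilde f)+\frac12\|f-\tilde f\|_{\mathcal H}^2-\Gamma$ for all $f$. Take $f=f^\star$. □

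The objects to be simulated are threshold-linear networks with symmetric weights.

**Definition 12.** A *block* of integer height $B\ge1$ consists of a finite set $V$ of gates, an output gate $o\in V$, thresholds $\mathbf b\in[0,B]^V$, and a symmetric nonnegative matrix $W$ with zero diagonal and operator norm at most $1/12$. Its *state* on input $\mathbf c\in\mathbb N^V$ is the solution of

$$\boldsymbol\zeta=(\mathbf c-\mathbf b+W\boldsymbol\zeta)_+ ,\tag{5.1}$$

which is unique by contraction. Its *value* is $\zeta_o/B$. The input is *admissible* if all entries of $\mathbf c$ and $\boldsymbol\zeta$ are at most $B$.

Fix a block and integers $m\ge1$ and $Q\ge2$. Assume $C\ge128$ and $n\ge8C$. Set $n_0=\lceil n/(8C)\rceil$ and $U=64n_0C/n$, so that $8\le U\le16$.

The domain $\mathcal M$ contains $m$ copies of the block. For each gate of each copy there is a *gate point*, an *input point*, a *bias point* and $Q$ *balancing points*. There is also a test point $\mathbf x_0$. All these points are called *ordinary*. Finally there are 64 *anchors*, so $|\mathcal M|=(Q+3)m|V|+65$.

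Define a symmetric matrix $A$ on the ordinary points, whose only nonzero entries are:

- $-W_{gg'}$ between gate points $g,g'$ of the same copy;
- $1/12$ between a gate point and its input point;
- $-b_g/(12B)$ between gate point $g$ and its bias point;
- $1/(12\sqrt m)$ between $\mathbf x_0$ and each output gate point.

Let $A_0$ be the restriction of $A$ to one copy, and let $|\cdot|$ denote entrywise absolute value. Then $\||A_0|\|\le(1+\sqrt2)/12$ and $\||A|\|\le(2+\sqrt2)/12<1/3$. We want a kernel with unit diagonal whose values at distinct points are

$$k(\mathbf x,\mathbf x')=\begin{cases}(1+A_{\mathbf x\mathbf x'})/2&\text{if both are ordinary,}\\ 1/U&\text{if exactly one is an anchor,}\\ 2/U^2&\text{if both are anchors.}\end{cases}\tag{5.2}$$

**Lemma 13.** *The values (5.2) are realized by each of the following:*

*(a) the RBF kernel of any bandwidth $\sigma$, in dimension $|\mathcal M|$;*

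*(b) the linear kernel, on unit vectors in dimension $|\mathcal M|$;*

*(c) a translation-invariant kernel in dimension $d=(Q+3)|V|+65$, with frequencies in $[-\pi,\pi]^d$, on points of $[0,8m]^d$.*

*Proof.* (a) Apply the logarithm entrywise. Since $|\ln(1+x)|\le\frac32|x|$ for $|x|\le\frac13$, the matrix $\ln(1+A)$ has norm at most $1/2<\ln2$. Choose ordinary points with Gram matrix $\sigma^2[(\ln2)I+\ln(1+A)]$. Place the anchors on 64 further orthogonal axes, with squared norm $\sigma^2\ln(U^2/2)$. Then $\exp(-\|\mathbf x-\mathbf x'\|^2/(2\sigma^2))$ equals (5.2).

(b) By (a), the matrix (5.2) is positive semidefinite.

(c) Let $M\in[2m,4m)$ be a power of two. The Rudin–Shapiro construction (Rudin, 1959) gives signs $\varepsilon_{M+1},\dots,\varepsilon_{2M}$ with $|\sum_s\varepsilon_se^{\mathrm is\omega}|\le\sqrt{2M}<3\sqrt m$ for all $\omega$. Negating them if necessary, assign to each copy its own index $s$ with $\varepsilon_s=1$.

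Take one basis vector $\mathbf e_u$ for each position $u$ within a copy, and one for each anchor. Put position $u$ of copy $s$ at $(s,\mathbf e_u)$, anchor $u$ at $(0,\mathbf e_u)$, and $\mathbf x_0$ at $(0,\mathbf e_o)$. A frequency consists of $\omega_0\in[-\pi,\pi]$ and coordinates $\omega_u\in\{0,\pi\}$. Write $Y_u=\cos\omega_u$, so that the kernel between $(s,\mathbf e_u)$ and $(s',\mathbf e_{u'})$ is $\mathbb E[Y_uY_{u'}\cos\omega_0(s-s')]$. Draw the frequency from the following mixture, with $\omega_0$ and $Y$ independent within each component.

- With probability $1/2$, take $\omega_0=0$ and $Y_u=1$ at ordinary positions. The anchor signs are independent with mean $2/U$.
- With probability $1/4$, take $\omega_0$ uniform. The ordinary $Y_u$ are the signs of a centered Gaussian vector with covariance $I+\sin(\pi A_0)$, the sine acting entrywise. This is a covariance because $\pi\||A_0|\|<1$, and the signs have covariance $I+2A_0$ by the arcsine formula. The anchor signs are independent and uniform.
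- With probability $1/4$, all signs are independent and uniform, and $\omega_0$ has density $1+(3\sqrt m)^{-1}\sum_s\varepsilon_s\cos s\omega_0$ relative to the uniform distribution.

The first component supplies the constant $1/2$ and the anchor values. The second supplies $A_0/2$ within each copy. Indices of distinct copies differ by less than $M$, so off the diagonal the third supplies only the value $1/(24\sqrt m)$ between $\mathbf x_0$ and the output gates. □

We now put examples on these points. An *input entry* is an input point labelled $-1$. A *blank* is one fixed balancing point labelled $+1$. The input of a copy is the vector counting the input entries at its input points.

**Lemma 14.** *Let $a=CB/n\le1$, and suppose that*

$$32Q^2m|V|\le Ca^{p-2}.\tag{5.3}$$

*There is a multiset of at most $n/4$ examples, called the background, with the following property. Let a database of size $n$ consist of the background, input entries and blanks. Suppose every copy has an admissible input, and let $\bar Z$ be the average value of the $m$ copies. Then the SVM with kernel (5.2) and loss $\ell_p$ satisfies*

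$$\left|f^\star(\mathbf x_0)-1-\frac{a\sqrt m}{288}\bar Z\right|\le a\sqrt m\,\sqrt{\frac{8|V|}Q}.$$

*Proof.* Let $\kappa=a/Q$. The background has $n_0$ positive examples at each anchor, $B$ negative examples at each bias point, and $\lceil B\kappa^{1-p}\rceil$ positive examples at each gate point and each balancing point. The anchors use $Un/C\le n/8$ entries. By (5.3), the others use at most

$$4Qm|V|B\kappa^{1-p}\le4Q^2m|V|\,na^{2-p}/C\le n/8 .$$

Define coefficients $\xi$ on the ordinary points. For a gate $g$ with input $c_g$ and state $\zeta_g$, give its gate, input and bias points the coefficients $\zeta_g/12$, $-c_g$ and $-B$. Over all gates and copies these sum to $-\Sigma$, where $0\le\Sigma\le2m|V|B$. Give each balancing point the coefficient $\Sigma/(Qm|V|)\le2B/Q$, and give $\mathbf x_0$ the coefficient zero. The coefficients now sum to zero. Set

$$\tilde f=\frac Cn\Big(\sum_{\mathbf x\text{ anchor}}n_0\,k(\mathbf x,\cdot)+\sum_{\mathbf x\text{ ordinary}}\xi_{\mathbf x}\,k(\mathbf x,\cdot)\Big).$$

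At an anchor, $\tilde f\le U/64+2/U\le1/2$. At an ordinary point,

$$\tilde f(\mathbf x)=1+\frac C{2n}\big((I+A)\xi\big)_{\mathbf x}.$$

We evaluate this at each kind of ordinary point.

- At input and bias points, $((I+A)\xi)_{\mathbf x}\ge-2B$, so $\tilde f\ge1-a\ge0$.
- At gate point $g$, $((I+A)\xi)_g=(\boldsymbol\zeta-W\boldsymbol\zeta-\mathbf c+\mathbf b)_g/12$. By (5.1), $\tilde f\ge1$ there, with equality when $\zeta_g>0$.
- At balancing points, $1\le\tilde f\le1+a/Q$.
- At the test point, $\tilde f(\mathbf x_0)=1+a\sqrt m\,\bar Z/288$.

Give the anchor examples and all negative examples the multiplier $C/n$. They are of type (i) in Lemma 11. At each gate or balancing point, divide the weight $C\xi_{\mathbf x}/n$ equally among its background examples, and give blanks the multiplier zero. Since $0\le\xi_{\mathbf x}\le B$ at these points, all these examples are of type (ii).

The type (ii) multipliers sum to at most $2m|V|a$. Whenever one of them is nonzero, its margin is at most $1+a/Q$. Thus $\Gamma\le4m|V|a^2/Q$, and Lemma 11 gives the claim. □

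## 6. LOWER BOUNDING THE ERROR OF DISTRIBUTED MECHANISMS

It remains to find blocks whose average value the parties cannot estimate. Throughout this section $L=\lceil20\ln n\rceil$, $1/n\le\beta\le1$, and we fix a $(\beta,n^{-100})$-private $P$-party mechanism with $P\ge2$. We take $n$ larger than an absolute constant, and asymptotic notation is uniform in all other parameters.

The first lemma deals with approximate privacy. It also applies when several parties are merged into one.

**Lemma 15.** *For each $j$, let $X_j$ be a set of at most $2^L$ possible shares, any two at Hamming distance $d(x,x')\le L/\beta$. Call $\mathbf t$ regular if*

$$q_j(x,\mathbf t)\le e^{1.1\beta d(x,x')}q_j(x',\mathbf t)\quad\text{for all }j\text{ and all }x,x'\in X_j .$$

*On every database in $\prod_jX_j$, the transcript is irregular with probability $O(n^{-20})$.*

*Proof.* Let $\gamma=n^{-100}$. Fix $j$, distinct $x,x'\in X_j$ at distance $d$, and the other shares. Let $E$ be the event that the inequality fails for this pair. By (2.2), $\Pr_{x'}(E)\le e^{-1.1\beta d}\Pr_x(E)$. Group privacy gives $\Pr_x(E)\le e^{\beta d}\Pr_{x'}(E)+ne^L\gamma$. Hence

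$$\Pr\nolimits_x(E)\le\frac{ne^L\gamma}{1-e^{-0.1\beta}}\le11n^2e^L\gamma .$$

By group privacy again, $E$ has probability at most $12n^2e^{2L}\gamma$ under any share in $X_j$. Sum over at most $n4^L$ events, using $(4e^2)^L=O(n^{68})$. □

**Definition 16.** A block is *hard for $m$ copies* if, for any background of at most $n/4$ entries, there are two distributions $\mathbb P_\pm$ on databases made of the background, input entries and blanks, and two numbers $z_\pm$, such that:

1. the two transcript distributions have total variation distance $o(1)$;
2. $|z_+-z_-|\ge10^{-3}L^{-2}$; and
3. under $\mathbb P_\pm$, with probability $1-o(1)$, all inputs are admissible and $\bar Z=z_\pm+o(L^{-2})$.

Both constructions below rely on a kink to detect parity. For a signed measure $\nu$ on $\{0,\dots,L\}$, the function $s_0\mapsto\sum_s\nu(s)(s-s_0)_+$ has second difference $\nu(s_0)$. Consequently some $s_0\in\{0,\dots,L\}$ satisfies

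$$\Big|\sum_s\nu(s)(s-s_0)_+\Big|\ge\frac14\max_{0<s<L}|\nu(s)| .\tag{6.1}$$

**Lemma 17.** *There is a block with $|V|=L+1$ and $B=2\lfloor1/\beta\rfloor$ that is hard whenever $L^5\le m\le n/(9B|V|)$.*

*Proof.* Merge the parties into two groups, each holding at least $n/3$ entries. Let $r=\lfloor1/\beta\rfloor$, and take gates $1,\dots,L$ and $o$. For each copy the groups hold vectors $\mathbf u,\mathbf v\in\{0,1\}^L$. Bit $g$ occupies $r$ positions, which hold input entries for gate $g$ if the bit is one and blanks otherwise. Each group uses at most $n/18$ positions in this way. The remaining positions hold the background and blanks.

*The block.* The inputs are $c_g=r(u_g+v_g)$ and $c_o=0$. Let $\lambda=1/(12L)$. Take $W_{go}=W_{og}=\lambda$ for $g\le L$, with all other weights zero. Take thresholds $b_g=3r/2$ and $b_o=\lambda rs_0/2$, where $s_0\in\{0,\dots,L\}$ is chosen below. With $S=\langle\mathbf u,\mathbf v\rangle$, substitution into (5.1) verifies that the state is

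$$\zeta_o=\frac{\lambda r}2\cdot\frac{(S-s_0)_+}{1-\lambda^2S},\qquad\zeta_g=u_gv_g\left(\frac r2+\lambda\zeta_o\right).$$

In particular every such input is admissible.

*The distributions.* For uniform $(\mathbf u,\mathbf v)$, the variable $S$ is Binomial$(L,1/4)$ and $\mathbb E(-1)^S=2^{-L}$. Under $\mathbb P_\pm$ the copies are independent, and each has density $1\pm\frac12((-1)^S-2^{-L})$ relative to uniform. Let $z_\pm$ be the expected value of a copy. Apply (6.1) to

$$\nu(s)=\Pr(S=s)\,\frac{(-1)^s-2^{-L}}{1-\lambda^2s}.$$

At the mode $|\nu(s)|\ge1/(4L)$, so some $s_0$ gives $|z_+-z_-|\ge\lambda/(64L)=1/(768L^2)$. Since $m\ge L^5$, Chebyshev's inequality gives condition 3.

*The transcripts.* We change the distribution of one copy at a time. Fix the bits of all other copies, and apply Lemma 15 to the $2^L$ remaining shares of each group. On a regular transcript, flipping one bit changes $q_1$ or $q_2$ by a factor of at most $e^{1.1}$. Two nonnegative numbers within this factor satisfy

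$$\frac{x^2+y^2}2\le(1+\tanh^20.55)\Big(\frac{x+y}2\Big)^2\le1.26\Big(\frac{x+y}2\Big)^2 .$$

Averaging over a bit preserves the bound for the other bits. By induction, $\mathbb Eq_j^2\le1.26^L(\mathbb Eq_j)^2$ under uniform bits. Parseval's identity and Cauchy–Schwarz now give

$$\big|\mathbb E(-1)^Sq_1(\mathbf u,\mathbf t)q_2(\mathbf v,\mathbf t)\big|\le2^{-L/2}\sqrt{\mathbb Eq_1^2\;\mathbb Eq_2^2}\le0.9^L\,\mathbb Eq_1\,\mathbb Eq_2 .$$

The product $\mathbb Eq_1\,\mathbb Eq_2$ is a probability density in $\mathbf t$. Changing one copy therefore moves the transcript density by at most $0.9^L+2^{-L}+O(n^{-20})=O(n^{-2})$ in $L_1$. Summing over $m\le n$ copies proves condition 1. □

This block resolves counts at scale $1/\beta$. With many parties a single gate suffices, and it works at the larger scale $\sqrt P/\beta$.

**Lemma 18.** *If $P\ge L^{10}$ and $\tau\le1/L$, there is a block with one gate and $\sqrt P/\beta\le B\le L\sqrt P/\beta$ that is hard whenever $L^5\le m\le n/(9B)$.*

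*Proof.* Call $P'=\lfloor P/2\rfloor$ of the parties active. The others hold the background and blanks. Set

$$r=\min\{\lfloor1/\beta\rfloor,n/P\},\qquad H=3r\beta,\qquad R=\frac1H\sqrt{\frac L{P'}},\qquad B=\lceil4rP'R\rceil .$$

Since $rP'R=\sqrt{LP'}/(3\beta)$, the height lies in the stated range. Also $P'R\ge L^5$, because $H\le3$. Finally $R\le1/3$: either $r=\lfloor1/\beta\rfloor$ and $H\ge3/2$, or $r=n/P$ and $R\le\tau\sqrt L$.

*The distributions.* Divide each active share into $\lfloor n/(Pr)\rfloor$ numbered slots of $r$ entries, leaving any remainder blank. Assign each copy to one slot number, with at most $\lfloor1/(3R)\rfloor$ copies per number. There is room for at least $n/(12PrR)\ge n/(9B)$ copies.

For each copy $i$, independently draw $S_i$ from Binomial$(L,1/2)$, conditioned to be even under $\mathbb P_+$ and odd under $\mathbb P_-$. Put $\theta_i=R(1+S_i/L)$. Given these rates, every slot of every active party is filled independently. For each copy $i$ assigned to it, the slot holds $r$ input entries of that copy with probability $\theta_i$. With the remaining probability it holds blanks. Thus, given the rates, $c_i/r$ is Binomial$(P',\theta_i)$.

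*The block.* Take $W=0$ and threshold $b=rP'R(1+s_0/L)$. By a Chernoff bound, all counts are at most $B$ with probability $1-o(1)$, and then all inputs are admissible. The value $(c_i-b)_+/B$ of copy $i$ differs from

$$Z_i^0=\frac{rP'R}{LB}(S_i-s_0)_+$$

by at most $r\sqrt{2P'R}/B\le L^{-5/2}$ in expected absolute value. The $Z_i^0$ are independent and lie in $[0,1]$. Markov's and Chebyshev's inequalities give condition 3 with $z_\pm=\mathbb E_\pm Z_i^0$. Applying (6.1) to $\nu(s)=2^{1-L}(-1)^s\binom Ls$ gives a choice of $s_0$ with $|z_+-z_-|\ge1/(20L^2)$.

*The transcripts.* Again we change one copy $i$ at a time. Fix the other rates and the contents of all slots that do not serve copy $i$. Lemma 15 applies to the remaining choices. As a function of $\theta=\theta_i$, the transcript density is the polynomial

$$\varphi(\theta,\mathbf t)=g(\mathbf t)\prod_{j=1}^{P'}\big(g_j(\mathbf t)+\theta\,h_j(\mathbf t)\big).$$

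Here $g$ collects the factors of the inactive parties. For real $\theta\in[0,3R]$, the $j$th factor is a convex combination of values of $q_j$, and $\varphi(\theta,\cdot)$ is a probability density. The slope $h_j$ is a difference of two values of $q_j$. Since $e^{1.1r\beta}-1\le H$, regular transcripts satisfy $|h_j|\le H(g_j+xh_j)$ for all $x\in[0,3R]$. For such $x$ and $|y|\le R$, it follows that

$$|\varphi(x+\mathrm iy,\mathbf t)|\le\varphi(x,\mathbf t)\,(1+H^2R^2)^{P'/2}\le e^{L/2}\varphi(x,\mathbf t).$$

Cauchy's formula on a circle of radius $R$ now gives, for every $\theta\in[R,2R]$,

$$\int_{\text{regular}}|\partial_\theta^L\varphi(\theta,\mathbf t)|\,d\mathbf t\le L!\,R^{-L}e^{L/2}.$$

The two mixtures differ by $2^{1-L}\sum_s(-1)^s\binom Ls\varphi(R+sR/L,\mathbf t)$. Up to sign, this is $2^{1-L}(R/L)^L$ times an average of $\partial_\theta^L\varphi$ over $[R,2R]$. Its $L_1$ norm is therefore at most $2(\sqrt e/2)^L+O(n^{-20})=O(n^{-2})$. Summing over the copies proves condition 1. □

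We can now combine the hard blocks with the simulation.

**Theorem 19** (Lower bound for one prediction). *Let $n$ exceed an absolute constant, and let $P\ge2$ divide $n$. Let $p\in[1,2]$, $\beta\le1$ and $C\ge128$. Suppose that*

$$C\tau\le1/L\qquad\text{and}\qquad m^*:=\min\{F,\ C(C\tau)^{p-2}\}\ge L^{20}.$$

*For each of the following kernels there is a domain of at most $\min\{F,n\}$ points, containing a point $\mathbf x_0$, such that no $(\beta,n^{-100})$-private $P$-party mechanism is $(\mathcal R/L^{15},1/3)$-useful at $\mathbf x_0$ for the SVM with loss $\ell_p$:*

*(a) the RBF kernel on $\mathbb R^F$, with any bandwidth;*

*(b) the linear kernel on the unit sphere of $\mathbb R^F$;*

*(c) some translation-invariant kernel on $[0,n]^d$, with $d\le L^8$ and frequencies in $[-\pi,\pi]^d$.*

*Proof.* The hypotheses imply $\beta\ge1/n$, $n\ge8C$ and $m^*\le1/\tau\le n$. Use the block of Lemma 17 if $P<L^{10}$, and that of Lemma 18 otherwise. In both cases $|V|\le2L$, and $a=CB/n$ satisfies

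$$L^{-5}C\tau\le a\le LC\tau\le1 .$$

Take $Q=L^6$ and $m=\lfloor m^*/L^{15}\rfloor\ge L^5$. Then

$$32Q^2m|V|\le64m^*/L^2\le m^*/L\le Ca^{p-2},$$

which is (5.3). Since $Ca^{p-2}\le C/a=n/B$, the upper restrictions on $m$ in Lemmas 17 and 18 also hold. The domain has at most $m^*$ points, and Lemma 13 realizes it for each of the three kernels.

Since $\sqrt{8|V|/Q}=o(L^{-2})$, Lemma 14 shows that under $\mathbb P_\pm$, with probability $1-o(1)$,

$$f^\star(\mathbf x_0)=1+\frac{a\sqrt m}{288}\big(z_\pm+o(L^{-2})\big).$$

The two ranges are separated by $\Omega(a\sqrt m/L^2)=\Omega(C\tau\sqrt{m^*}/L^{14.5})$. Because $\mathcal R=C\tau\sqrt{m^*}$, this exceeds $2\mathcal R/L^{15}$. Thresholding the response of a useful mechanism would thus identify each of $\mathbb P_+$ and $\mathbb P_-$ with probability $2/3-o(1)$. This contradicts condition 1 of Definition 16. □

Theorems 9 and 19 together prove (1.1), with the worst case taken over losses of order $p$ and $F$-dimensional feature maps on domains of at most $n$ points. Part (c), with $F=n$, shows that Corollary 10 is optimal up to logarithms already in polylogarithmic input dimension. If $C\tau\le1/L$ but $m^*<L^{20}$, the upper bound is $\tilde O(C\tau)$, the error of a single scaled average.

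We return to the opening question.

**Corollary 20** (The SVM from subset-sums). *Let $n$ be large and even, $C\ge128$, and $CL^{20}/n\le\mu\le1/(41\sqrt{\ln n})$. Over kernels on domains of at most $n$ points, the optimal worst-case error of subset-sum mechanisms with budget $\mu$ for the hinge-loss SVM is $\tilde\Theta(C/\sqrt{\mu n})$, at confidence $2/3$. This holds both uniformly and at a single test point.*

*Proof.* For the lower bound, combine Lemma 6 with Theorem 19 at $P=2$, $p=1$ and $F=n$. For the upper bound, run SumSVM with $P=1$ and the given $\mu$, omitting Step 1. This is a subset-sum mechanism with budget $\mu$, and the proof of Theorem 9 applies with $\varsigma=O(C\sqrt{\ln n}/(\mu n))$. □

Some lower restriction on $C$ is necessary. When $C\le1$ no margin can exceed one, and the hinge-loss SVM is exactly the sum $\frac Cn\sum_iy_ik(\mathbf x_i,\cdot)$. At the scaling $C=\sqrt n$ mentioned by Rubinstein et al., and for fixed $\beta$, the curator's error is $O(n^{-1/2})$ while two parties must err by $\tilde\Omega(1)$.

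## 7. CONCLUSION & OPEN PROBLEMS

We have determined, up to logarithmic factors, the accuracy with which the SVM's predictions can be computed from noisy sums or by parties without a curator. In high dimension the hinge loss turns the error of an average into its square root, and smoothing the loss recovers the exponent continuously. Noisy gradient descent is optimal in both models, yet on the hinge loss it is polynomially less accurate than perturbing the exact solution.

We have not optimized the logarithms or constants in Theorem 19, and the exact logarithmic factors are open. So is the rate for the RBF kernel in low input dimension, since our low-dimensional construction uses a specially designed kernel. Finally, our lower bounds are information-theoretic, and general secure computation lets the parties emulate a curator. It would be interesting to know whether beating (1.1) under computational privacy implies key agreement, as Haitner et al. (2022) proved for the inner product.
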